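# A rate-optimal error whitening algorithm for FIR filter estimation in white noise of unknown variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Error whitening was proposed for estimating an $M$-tap filter whose input and output are measured in white noise of unknown variances. Its convergence theorem needs a rank condition and gives no rate. We show that, for Gaussian data, the true filter is not even a stationary point of that algorithm. We then give a one-pass block stochastic gradient algorithm that attains the minimax rate.

We assume known bounds on the noise variances, known upper and positive lower bounds on the filter size and the input spectrum, summable fourth cumulants, and weak dependence beyond a lag $K\ge M$. With $n$ samples, where $n$ is at least a constant times $K\log n$, the mean squared weight error is at most a constant times
$$\min\{1,\ M/n+1/(n\delta^2)+K/(n^2\delta^4)\}.$$
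Here $\delta$ is an explicit identifiability margin that the algorithm need not know. For every $\delta$ below a constant, no estimator has a smaller worst-case order. The margin vanishes only for certain pure delays with white or autoregressive input. In the autoregressive case the best mean squared error for noisy Gaussian data has order $n^{-1/2}$, which the algorithm also attains.

*Keywords:* Error whitening; Errors-in-variables; LMS; Bias compensation; Minimax rate

## 1. Introduction

Noise on the input of an adaptive filter biases the Wiener solution, and with it the LMS algorithm. Total least squares removes the bias when the ratio of the two noise variances is known. For unknown variances, Rao, Erdogmus, Rao, and Principe (2003) proposed EWC-LMS, which aims to cancel the error autocorrelation at one lag $L\ge M$. Their main result, Theorem 2 of that paper, asserts convergence in the mean to the true filter. It requires the lag matrix $E[\mathbf x_k\mathbf x_{k-L}^T]$ to have full rank, which excludes white inputs and all autoregressive inputs of order below $M$. It also says nothing about the number of samples needed.

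Several other methods address this problem. Bias-compensated adaptive filters estimate the input noise variance as they run (Kang, Yoo, & Park, 2013; Plaimer et al., 2026). Instrumental variable, Frisch scheme and likelihood methods have an asymptotic theory for fixed models, surveyed by Söderström (2007). Identifiability was studied by Anderson and Deistler (1984) and by Bottegal, Picci, and Pinzoni (2011). The algorithms closest to ours are the FIR methods of Diversi (2009) and Soverini and Söderström (2020), which solve jointly for the filter and the noise variance.

Finite-sample results are fewer. Khorasani and Weyer (2020) construct confidence regions. For a Gaussian state-space model with noisy state measurements, Zhang, Zhang, Liu, and Li (2025) obtain the noise-free rate up to logarithms, given an invertible state matrix and a sample size cubic in the dimension. For the noisy FIR problem we know of no earlier bound that is uniform in the filter length, and no matching lower bound.

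This paper supplies both. Under the boundedness and weak dependence conditions (A1)–(A3) below, for $n\gtrsim K\log n$ and margins $\delta$ below a constant, the minimax mean squared weight error has the exact order
$$\mathcal R(\delta)=\min\Big\{1,\ \frac Mn+\frac1{n\delta^2}+\frac K{n^2\delta^4}\Big\}.\tag{1}$$
No logarithmic factor is lost. The upper bound needs no Gaussianity, no independence between regressors and no rank condition on a lag matrix. Unlike Rao et al., however, we require the input spectrum to be bounded away from zero, and we impose quantitative mixing.

Several ingredients are borrowed. Searching over a trial noise variance is the principle of the Frisch scheme (Guidorzi, Diversi, & Soverini, 2008). Our recursion is a compensated frequency-domain block LMS (Shynk, 1992). It estimates an inverse through a Neumann series with fresh samples, as in Agarwal, Bullins, and Hazan (2017). Splitting the sample to remove bias goes back to Angrist and Krueger (1995). The threshold $n\delta^2\approx\sqrt K$ in Eq. (1) has a known counterpart in regression with many weak instruments and independent observations (Chao & Swanson, 2005; Mikusheva & Sun, 2022). Slow rates under singular information are also a known general phenomenon (Rotnitzky, Cox, Bottai, & Robins, 2000).

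Section 2 introduces the criterion and the algorithm. Section 3 examines EWC-LMS and proves the upper and lower bounds. Section 4 extends the algorithm to unending records and treats zero margin. Section 5 gives case studies, and Section 6 concludes.

## 2. Compensated error whitening criterion

Let $x_k,v_k,u_k$ be real, zero-mean, jointly strictly stationary sequences, mutually uncorrelated at all lags. The noises $v$ and $u$ are white, with unknown variances $\lambda$ and $\mu$. We observe
$$y_k=x_k+v_k,\qquad z_k=\sum_{j=0}^{M-1}w_jx_{k-j}+u_k,\qquad 1\le k\le n.\tag{2}$$
Bold symbols such as $\mathbf x_k=(x_k,\dots,x_{k-M+1})^T$ denote tap vectors.

We identify a sequence $(a_j)$ with the function $A(\omega)=\sum_ja_je^{-ij\omega}$. Frequency integrals use $d\omega/2\pi$, and $\|\cdot\|$ is the $L^2$ norm, so that $\|W\|=\|\mathbf w\|$. A star denotes conjugation. Let $r_j=E[x_kx_{k-j}]$, let $f$ be the spectrum of $x$, and put $\chi=\|f-r_0\|$. The spectrum of $y$, the cross-spectrum and the spectrum of $z$ are
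$$F=f+\lambda,\qquad G=Wf,\qquad H=|W|^2f+\mu.\tag{3}$$

Let $\beta(\ell)$ be the total variation distance between the joint law of $(x_k,v_k,u_k)_{k\le0}$ and $(x_k,v_k,u_k)_{k\ge\ell}$ and the product of their laws. The algorithm is given a number $b\ge2$ and an integer $K\ge M$ for which the following hold.

**(A1)** $1/b\le f\le b$, $\ \lambda,\mu\le b$, $\ \|W\|\ge1/b$ and $\|W\|_\infty\le b$.

**(A2)** Fourth moments are finite, and $\sum_{i,j,l}|\mathrm{cum}(p_0,q_i,p'_j,q'_l)|\le b$ for all $p,q,p',q'\in\{x,v,u\}$.

**(A3)** $\sum_{|j|>K}|r_j|\le b/\sqrt n$, and $\beta(\ell)\le b\ell^{-2}$ for $\ell>K$.

For example, (A2) and (A3) hold for jointly Gaussian signals whose input is a moving average of order at most $K$.

*The criterion.* Take a trial noise variance $t$ in $I=[0,\ \min F-1/(4b)]$. This interval contains $\lambda$, and on it $1/(4b)\le F-t\le2b$. Define
$$W_t=\frac G{F-t}=W-(\lambda-t)\frac W{F-t},\qquad R_t=H-G^*W_t=\mu+(\lambda-t)\frac{|W|^2f}{F-t}.\tag{4}$$
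Here $W_t$ is the compensated Wiener filter. Its error has spectrum $R_t+t|W_t|^2$, so $R_t$ is the error spectrum with the presumed input noise removed. At $t=\lambda$, the filter has $M$ taps and the compensated error is white at *all* lags.

Let $P$ be the projection onto the coefficients $0,\dots,M-1$, let $P^\perp$ be its complement, and let $Q$ remove the constant coefficient. The criterion is $\|g(t)\|^2$, where
$$g(t)=(P^\perp W_t,\ QR_t)=(\lambda-t)\gamma(t),\qquad \gamma(t)=\Big(-P^\perp\frac W{F-t},\ Q\frac{|W|^2f}{F-t}\Big).\tag{5}$$
The *margin* of a model $\theta$ measures how quickly a wrong variance becomes visible:
$$\delta(\theta)=\min_{t\in I}\|\gamma(t)\|.\tag{6}$$

We record one lower bound for later use. The real function $1/(F-t)$ satisfies $\|Q(1/(F-t))\|\ge\chi/(4b^2)$, because $s\mapsto1/s$ has slope at least $1/(4b^2)$ in modulus on $(0,2b]$. Half of its nonconstant energy lies at negative indices. Hence, for every real $a$,
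$$\delta(\theta)\ge\frac{|a|\chi}{6b^2}-4b\|W-a\|.\tag{7}$$

*The algorithm.* Put $\eta=1/(2b)$, $T=1+\lceil8b^2\ln n\rceil$ and
$$N_0=\Big\lceil\frac n{8T}\Big\rceil,\qquad N_i=\Big\lceil\frac n8\Big(\frac1T+\frac1{(T+1-i)^2}\Big)\Big\rceil,\quad1\le i\le T.\tag{8}$$
Lay out two successive runs, each of $T$ blocks with lengths $N_1,\dots,N_T$. Leave gaps of length $N_0$ before, between and after the blocks. The total length is at most $0.92n+4T+1$, which is less than $n$ for large $n$.

1. On each block $\mathcal B$, accumulate
$$\sum_{|j|\le2K}\Big(\frac1{|\mathcal B|}\sum_{k\in\mathcal B}p_kq_{k-j}\Big)e^{-ij\omega}.\tag{9}$$
On block $i$ of a run, the choices $(p,q)=(y,y),(z,y),(z,z)$ give $\hat F_i,\hat G_i,\hat H_i$.

2. For each run, start from $V_0=0$ and define, as functions of $t$,
$$V_i=V_{i-1}+\eta\big[\hat G_i-(\hat F_i-t)V_{i-1}\big],\qquad 1\le i<T,\tag{10}$$
$$\hat W_t=V_{T-1},\qquad\hat R_t=\hat H_T-\hat G_T^*\hat W_t,\qquad\hat g(t)=(P^\perp\hat W_t,\ Q\hat R_t).\tag{11}$$
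The two runs give $\hat g_1$ and $\hat g_2$.

3. At each of $\lceil240b^2K\rceil$ equally spaced frequencies, take a median of $\mathrm{Re}\,\hat F_i$ over the first run. Let $\tau$ be the smallest median minus $1/(2b)$, clipped to $[0,2b]$.

4. Let $\hat t$ minimize $\hat J(t)=\langle\hat g_1(t),\hat g_2(t)\rangle$ over the multiples of $n^{-1/2}$ in $[0,\tau]$. The estimate $\hat{\mathbf w}$ is the coefficient vector of $P\hat W_{\hat t}$ from the first run, projected onto the ball of radius $b$.

For real $t$ all Fourier coefficients above are real, so $\hat J$ is real.

The data are read once. With the FFT, step 1 costs $O(n\log 2K)$ arithmetic operations, and one evaluation of $\hat J$ costs $O(K\log^3n)$. Since $\hat J$ is a polynomial of degree below $2T$, it is determined by $2T$ evaluations. For fixed $b$, the total cost is therefore $O(n\log2K+K\log^4n)$, with $O(K\log n)$ stored numbers. For $K=M$ this is within the $O(M)$ operations per sample of LMS.

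## 3. Convergence analysis

We first show why EWC-LMS has to be replaced. Write $e_k$ for its error, $\dot e_k=e_k-e_{k-L}$ and $\dot{\mathbf y}_k=\mathbf y_k-\mathbf y_{k-L}$. Its update direction is
$$\mathbf d_k=\mathrm{sign}(e_k^2-\tfrac12\dot e_k^2)\,(e_k\mathbf y_k-\tfrac12\dot e_k\dot{\mathbf y}_k).$$

**Theorem 1.** *Let $x,v,u$ be jointly Gaussian, $\lambda>0$, $\mathbf w\ne0$ and $L\ge M$. With the weights held at the true filter, $E\,\mathbf d_k=-(2\sqrt2/\pi)\lambda\mathbf w\ne0$.*

**Proof.** Here $e_k=u_k-\mathbf w^T\mathbf v_k$, so $e_k$ and $e_{k-L}$ are independent normal variables with a common variance $\sigma^2$. Given these two errors, the means of $\mathbf y_k$ and $\dot{\mathbf y}_k$ are $-\lambda\mathbf we_k/\sigma^2$ and $-\lambda\mathbf w\dot e_k/\sigma^2$. Thus
$$E\,\mathbf d_k=-\lambda\mathbf w\,E|e_k^2-\tfrac12\dot e_k^2|/\sigma^2.$$
Write $(e_k,e_{k-L})=\sigma r(\cos\phi,\sin\phi)$. Then $e_k^2-\frac12\dot e_k^2=\sigma^2r^2\sin(2\phi+\pi/4)/\sqrt2$. Since $Er^2=2$ and $\phi$ is uniform and independent of $r$, the result follows. □

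The proof of Theorem 2 in Rao et al. (2003) starts from the claim that the true filter is a stationary point. In fact the mean update there is about 90% of the value $-\lambda\mathbf w$ for ordinary LMS.

Below, $C$ and $c$ are positive constants that depend only on $b$ and may change between occurrences. The constant $C_0$ depends only on $b$ and is taken sufficiently large.

**Theorem 2.** *Suppose that (A1)–(A3) hold and $n\ge C_0K\ln(2n)$. If $\delta(\theta)\ge\delta>0$, the algorithm of Section 2 satisfies*
$$E\|\hat{\mathbf w}-\mathbf w\|^2\le C\min\Big\{1,\ \frac Mn+\frac1{n\delta^2}+\frac K{n^2\delta^4}\Big\}.\tag{12}$$

**Proof.** The loss never exceeds $4b^2$, so only the second entry of the minimum needs proof.

*Step 1: independent blocks.* The statistics of a block depend only on $(x,v,u)$ within distance $3K$ of that block. These enlarged blocks are separated by at least $N_0-6K\ge N_0/2>K$. Apply the definition of $\beta$ once at each gap, as in Yu (1994). The joint law of the $2T$ sets of statistics is then within total variation distance
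$$(2T-1)\,b\,(N_0/2)^{-2}\le CT^3/n^2\le C/n$$
of the product of their laws. Since the loss is bounded, we may treat the blocks as independent at a cost of $C/n$.

*Step 2: one block.* Let $F^\circ,G^\circ,H^\circ$ be the means of the block statistics. They are the truncations of $F,G,H$ to $|j|\le2K$. Split $f$ into its terms with $|j|\le K$ and the rest. By Eq. (3) and (A3), each $S\in\{F,G,H\}$ is a bounded trigonometric polynomial of degree at most $2K$ plus a remainder of norm at most $C/\sqrt n$. The truncated remainder has supremum at most $C\sqrt{K/n}$. Therefore
$$\|S^\circ-S\|\le C/\sqrt n,\qquad\|S^\circ\|_\infty\le C,\qquad\|F^\circ-F\|_\infty\le b/\sqrt n\le1/(16b).\tag{13}$$

Let $D$ be the statistic (9) minus its mean, for a block of length $N$. We claim that for every deterministic $A\in L^2$ and every $\omega$,
$$E|\langle A,D\rangle|^2\le C\|A\|^2/N,\qquad E|D(\omega)|^2\le CK/N.\tag{14}$$
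The second bound follows from the first by taking $A$ to be a shifted Dirichlet kernel.

For the first, it suffices to treat real coefficients $a_j$ supported on $|j|\le2K$. Put $s_k=\sum_ja_jq_{k-j}$. Then
$$N^2E|\langle A,D\rangle|^2=\sum_{k,l\in\mathcal B}\big\{E[p_kp_l]E[s_ks_l]+E[p_ks_l]E[s_kp_l]+\mathrm{cum}(p_k,s_k,p_l,s_l)\big\}.$$
The first sum is the trace of a product of two covariance matrices. One has operator norm at most $C$, and the other has trace at most $CN\|A\|^2$. The second sum is at most $N\sum_h(E[p_hs_0])^2\le CN\|A\|^2$, by the Cauchy–Schwarz inequality and Parseval's identity.

The fourth-order cumulant spectra of $(y,z)$ are bounded, by (A2) and $\|W\|_\infty\le b$. In the frequency domain, the third sum is therefore at most
$$C\iiint\Big|\sum_{k\in\mathcal B}e^{ik\nu}\Big|^2|A(\omega)||A(\omega')|\le CN\|A\|^2,$$
where the integral is over $\nu,\omega,\omega'$. This proves Eq. (14).

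*Step 3: the search interval.* We have $K/N_i\le C/C_0$. By Eq. (14) and Chebyshev's inequality, $|\mathrm{Re}\,\hat F_i(\omega)-F^\circ(\omega)|$ exceeds $1/(12b)$ with probability at most $1/16$. A median therefore has such an error with probability at most $2^T16^{-T/2}=2^{-T}$. So, except with probability $C/n$, all medians are accurate to $1/(12b)$.

Bernstein's inequality bounds the derivative of $F^\circ$ by $6bK$, so its minimum on the frequency grid is within $1/(12b)$ of its true minimum. With Eq. (13), the smallest median is within $1/(4b)$ of $\min F$. Since $\min F\ge\lambda+1/b$, the event
$$\mathcal E=\{\lambda\le\tau\text{ and }[0,\tau]\subset I\}$$
has probability at least $1-C/n$.

*Step 4: the recursion.* Call a random function, or pair of functions, $\xi$ *small* if
$$E|\langle A,\xi\rangle|^2\le C\|A\|^2/n\ \text{ for all deterministic }A,\qquad E\|\xi\|^2\le CK/n.\tag{15}$$
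Smallness is preserved by addition, by orthogonal projection and by multiplication with bounded deterministic functions. Deterministic functions of norm at most $C/\sqrt n$ are small.

We show that $\hat W_t-W_t$ and $\hat R_t-R_t$ are small, uniformly over *complex* $t$ within distance $1/(16b)$ of $I$. For such $t$, Eq. (13) gives $|F-t|,|F^\circ-t|\ge1/(8b)$. It also shows that $B=1-\eta(F^\circ-t)$ satisfies $|B|\le\rho:=1-1/(16b^2)$. Write $D_i^F,D_i^G,D_i^H$ for the centered block statistics. Then Eq. (10) becomes
$$V_i=BV_{i-1}+\eta G^\circ+\eta U_i,\qquad U_i=D_i^G-D_i^FV_{i-1}.$$

Let $\sigma_i=\sup_\omega(E|V_i(\omega)|^2)^{1/2}$. Block $i$ is independent of $V_{i-1}$, so Eq. (14) gives
$$\sigma_i\le\rho\sigma_{i-1}+C+C\sqrt{K/N_i}\,(1+\sigma_{i-1}).$$
For large $C_0$ the total coefficient of $\sigma_{i-1}$ is at most $(1+\rho)/2$, and hence $\sigma_i\le C$. Conditioning on $V_{i-1}$ and using Eq. (14) again, we obtain
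$$E|\langle A,B^lU_i\rangle|^2\le C\rho^{2l}\|A\|^2/N_i,\qquad E\|B^lU_i\|^2\le C\rho^{2l}K/N_i.$$

The solution of the recursion is
$$\hat W_t=(1-B^{T-1})\frac{G^\circ}{F^\circ-t}+\eta\sum_{l=0}^{T-2}B^lU_{T-1-l}.$$
The first term is within $C/\sqrt n$ of $W_t$, by Eq. (13) and $\rho^{T-1}\le n^{-1/2}$. The $U_i$ are martingale differences, so the second moments in the sum add. By Eq. (8), $1/N_{T-1-l}\le8(l+2)^2/n$, and $\sum_l\rho^{2l}(l+2)^2\le C$. Thus $\hat W_t-W_t$ is small.

Next,
$$\hat R_t-R_t=D_T^H-(D_T^G)^*\hat W_t-(G^\circ)^*(\hat W_t-W_t)+(H^\circ-H)-(G^\circ-G)^*W_t.$$
The first two terms are small by Eq. (14), since $N_T\ge n/8$, $\sigma_{T-1}\le C$, and block $T$ is independent of $\hat W_t$. The others are small by Eq. (13) and the preceding paragraph.

Both differences are holomorphic in $t$. By Cauchy's formula on circles of radius $1/(16b)$ and Jensen's inequality, their first two derivatives are also small, uniformly on $I$. In particular, the two independent errors $\xi_j(t)=\hat g_j(t)-g(t)$ and their first two derivatives are small.

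*Step 5: the shape of $\gamma$.* The criterion need not be convex, and the direction of $\gamma(t)$ can turn quickly where its norm is small. The following two facts control this. Let $t_0$ minimize $\|\gamma\|$ on $I$, and put $F_0=r_0+\lambda$. For $t\in I$,
$$\chi|t-t_0|\le C\|\gamma(t)\|,\tag{16}$$
$$(F_0-t)\gamma(t)=(F_0-t_0)\gamma(t_0)+(t-t_0)\psi(t),\qquad\|\psi(t)\|+\|\psi'(t)\|\le C\chi.\tag{17}$$

To prove Eq. (16), let $\kappa_t\ge1/(2b^4)$ be the mean of $|W|^2f/(F-t)$. The second component of Eq. (5) gives $\big\||W|^2f-\kappa_t(F-t)\big\|\le2b\|\gamma(t)\|$. Comparing with the same bound at $t_0$ yields
$$\|(\kappa_t-\kappa_{t_0})(F-t_0)-\kappa_t(t-t_0)\|\le4b\|\gamma(t)\|.$$
The nonconstant and constant parts of this function give, respectively,
$$|\kappa_t-\kappa_{t_0}|\chi\le4b\|\gamma(t)\|,\qquad\kappa_t|t-t_0|\le2b|\kappa_t-\kappa_{t_0}|+4b\|\gamma(t)\|.$$
Multiply the second inequality by $\chi\le b$ and use the first. This proves Eq. (16).

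For Eq. (17), note that $\gamma(t)$ is the image of $1/(F-t)$ under a fixed linear operator of norm at most $C$. Apply that operator to the identity
$$\frac{F_0-t}{F-t}=\frac{F_0-t_0}{F-t_0}+(t-t_0)\frac{r_0-f}{(F-t)(F-t_0)}.$$

*Step 6: minimization.* The length of $I$ lies between $3/(4b)$ and $2b$. Hence every continuously differentiable $\varphi$ with values in a Hilbert space satisfies
$$\sup_I\|\varphi\|^2\le C\int_I(\|\varphi\|^2+\|\varphi'\|^2)\,dt.\tag{18}$$
Put $\xi=\xi_1+\xi_2$ and
$$Z_1=\sup_I\frac{|\langle\gamma(t_0),\xi(t)\rangle|}{\|\gamma(t_0)\|}+\sup_I\frac{|\langle\psi(t),\xi(t)\rangle|}\chi,\qquad Z_2=\sup_I\Big|\frac d{dt}\langle\xi_1(t),\xi_2(t)\rangle\Big|.$$
A term with zero denominator has zero numerator and is omitted.

If $\zeta$ and $\zeta'$ are independent and small, conditioning on one of them gives $E|\langle\zeta,\zeta'\rangle|^2\le CK/n^2$. Step 4 and Eqs. (17) and (18) therefore imply
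$$EZ_1^2\le\frac Cn,\qquad EZ_2^2\le\frac{CK}{n^2},\qquad E\sup_I\|P(\hat W_t-W_t)\|^2\le\frac{CM}n.\tag{19}$$
The last bound uses the first part of Eq. (15) for each of the $M$ coefficients. Moreover, Eqs. (5), (16) and (17) give $|\langle g(t),\xi(t)\rangle|\le CZ_1\|g(t)\|$ throughout $I$.

On $\mathcal E$, the search grid contains a point $t_1$ within $n^{-1/2}$ of $\lambda$, and $\|g(t_1)\|\le C/\sqrt n$. Now
$$\hat J=\|g\|^2+\langle g,\xi\rangle+\langle\xi_1,\xi_2\rangle.$$
Thus $\hat J(\hat t)\le\hat J(t_1)$ implies
$$\|g(\hat t)\|^2\le CZ_1\|g(\hat t)\|+C/n+CZ_1/\sqrt n+Z_2|\hat t-t_1|.$$
Let $\Delta=|\hat t-\lambda|$. If $\Delta>n^{-1/2}$, then $|\hat t-t_1|\le2\Delta$, and so
$$\Delta^2\|\gamma(\hat t)\|^2\le C(Z_1^2+1/n+Z_2\Delta).\tag{20}$$

Up to this point the margin has not been used. Since $\|\gamma(\hat t)\|\ge\delta$, on $\mathcal E$ we have in all cases
$$\Delta^2\le\frac1n+\frac{C(Z_1^2+1/n)}{\delta^2}+\frac{CZ_2^2}{\delta^4}.$$
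Finally, Eq. (4) gives, on $\mathcal E$,
$$\|\hat{\mathbf w}-\mathbf w\|\le\sup_I\|P(\hat W_t-W_t)\|+4b^2\Delta.\tag{21}$$
Square this and apply Eq. (19). The complement of $\mathcal E$ contributes at most $C/n$, and Eq. (12) follows. □

None of the three terms in Eq. (12) can be improved, whatever the computational budget.

**Theorem 3.** *Let $b\ge2$, $1\le M\le K$, $n\ge C_0K\ln(2n)$ and $0<\delta\le1/(70b^2)$. For every estimator $\tilde{\mathbf w}$ there is a Gaussian model $\theta$ satisfying (A1)–(A3) and $\delta(\theta)\ge\delta$ for which*
$$E\|\tilde{\mathbf w}-\mathbf w\|^2\ge c\,\mathcal R(\delta).$$

**Proof.** We may assume $\|\tilde{\mathbf w}\|\le b$. We use the following testing bound (Tsybakov, 2009, Ch. 2). If a parameter takes two values at distance $d$ under two laws, or mixtures of laws, whose total variation distance is at most $1/2$, then the average of the two mean squared errors is at least $d^2/16$.

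We also use the standard bound, for independent uniform signs $\epsilon_j$,
$$\Pr\Big(\Big\|\sum_{j=1}^m\epsilon_je^{-ij\omega}\Big\|_\infty>a\Big)\le Cm\,e^{-ca^2/m}.\tag{22}$$
It follows from Hoeffding's inequality at $O(m)$ frequencies and Bernstein's derivative inequality.

*Step 1: the term $M/n$.* Take $f=1+\frac12\cos\omega$, $\lambda=\mu=1$ and
$$W=1+\frac1{2\sqrt n}\sum_{j=0}^{M-1}\epsilon_je^{-ij\omega}.$$
By Eq. (22), $\|W-1\|_\infty\le1/2$ except with probability $n^{-2}$. The model then satisfies (A1)–(A3), and Eq. (7) with $a=1$ gives $\delta(\theta)\ge1/(70b^2)$.

Even if $x$ is revealed, changing one sign gives Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. Applying the testing bound to each coordinate shows that the average risk is at least $M/(16n)$. Discarding the inadmissible signs costs at most $4b^2/n^2$. So the worst-case risk is at least $cM/n$.

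*Step 2: a rotating family.* Let $s$ be a real, even trigonometric polynomial of degree at most $K$, with zero mean, $\|s\|_\infty\le1/8$ and $\|s\|=6b^2\delta$. Let $\zeta$ and $\zeta'$ be independent Gaussian sequences with spectra $1+s$ and $1$. For $0\le\phi\le0.1$, set
$$y_k=\sqrt2\big[\cos(\phi+\tfrac\pi6)\zeta_k+\sin(\phi+\tfrac\pi6)\zeta'_k\big],\qquad z_k=\sqrt2\big[\cos(\phi-\tfrac\pi6)\zeta_k+\sin(\phi-\tfrac\pi6)\zeta'_k\big].$$
With $a_1=\sqrt2\cos(\phi+\pi/6)$ and $a_2=\sqrt2\cos(\phi-\pi/6)$, the spectra are $F=2+a_1^2s$, $G=1+a_1a_2s$ and $H=2+a_2^2s$. By Eq. (3), this is the law of the Gaussian model with
$$W=w_0=a_2/a_1,\qquad f=1/w_0+a_1^2s,\qquad\lambda=2-1/w_0,\qquad\mu=2-w_0.$$
Here $1\le w_0\le1.13$ and $1\le a_1^2\le3/2$. Hence (A1)–(A3) hold, and Eq. (7) gives $\delta(\theta)\ge\delta$. Also, $dw_0/d\phi=\sin(\pi/3)/\cos^2(\phi+\pi/6)>1$.

Give $s$ any finitely supported prior on such polynomials, and let $s'$ be an independent copy. Let $\Gamma_s$ be the $n\times n$ Toeplitz matrix of $s$, and put
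$$\Lambda=\ln E\det(\mathrm{Id}-4\Gamma_s\Gamma_{s'})^{-1/2}.$$
We claim that
$$\text{the worst-case risk is at least }c/(1+\Lambda).\tag{23}$$

For $j=0,1,2$, let $p_j$ be the prior mixture of the densities $N(0,\mathrm{Id}+j\Gamma_s)$ on $\mathbb R^n$. Thus $p_0$ is standard normal, and $p_1$ is the density of $\zeta$. A Gaussian integral gives $\int p_2^2/p_0=e^\Lambda$. By Jensen's inequality, $\mathrm{KL}(p_2\|p_0)\le\Lambda$.

Write $\mathcal I(p)=\int\|\nabla\ln(p/p_0)\|^2p$. Along the Ornstein–Uhlenbeck flow $dX=-X\,dt+\sqrt2\,dB$, the divergence from $p_0$ has derivative $-\mathcal I$, and $\mathcal I$ is nonincreasing (Bakry, Gentil, & Ledoux, 2014, Ch. 5). This flow carries $p_2$ to $p_1$ in time $(\ln2)/2>1/3$. Therefore $\mathcal I(p_1)\le3\Lambda$.

The data at angle $\phi$ are a fixed linear function of the pair $(\zeta,\zeta')$ rotated through $\phi$. Let $h_\phi$ be the mixture density of the rotated pair, so that $h_0=p_1(\zeta)p_0(\zeta')$. The product $p_0(\zeta)p_0(\zeta')$ is rotation invariant. So the score for $\phi$ at zero is $\pm\langle\nabla\ln(p_1/p_0)(\zeta),\zeta'\rangle$, whose second moment is $\mathcal I(p_1)$.

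Rotations preserve Lebesgue measure, so the Fisher information has this same value at every $\phi$. The total variation distance between the data at angles $0$ and $\phi$ is thus at most
$$\|\sqrt{h_\phi}-\sqrt{h_0}\|_{L^2(\mathbb R^{2n})}\le\tfrac12\phi\sqrt{3\Lambda}.$$
Taking $\phi=0.1/\sqrt{1+\Lambda}$ in the testing bound proves Eq. (23).

*Step 3: two priors.* The matrix $\Xi=4\Gamma_s\Gamma_{s'}$ has operator norm at most $1/16$. Hence $|\mathrm{tr}\,\Xi^k|\le16^{2-k}\|\Xi\|_{\rm F}^2$ for $k\ge2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Expanding the logarithm and using $\|\Gamma_{s'}\|_{\rm F}^2\le n\|s'\|^2$ gives
$$-\tfrac12\ln\det(\mathrm{Id}-\Xi)\le2\,\mathrm{tr}(\Gamma_s\Gamma_{s'})+16n\|s\|_\infty^2\|s'\|^2.\tag{24}$$

First take the single polynomial $s=6\sqrt2\,b^2\delta\cos\omega$, which is admissible because $\delta\le1/(70b^2)$. Then $\Lambda\le Cn\delta^2$, and Eq. (23) gives the lower bound $c\min\{1,1/(n\delta^2)\}$.

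Next put $\alpha^2=18b^4\delta^2/K$. If $\alpha^2>1/n$, then $K/(n^2\delta^4)\le C/(n\delta^2)$, and the previous bound suffices. Otherwise take $s=2\alpha\sum_{j=1}^K\epsilon_j\cos j\omega$, conditioned on
$$\|s\|_\infty^2\le C\alpha^2K\ln(2K).$$
By Eq. (22), this event has probability at least $1/2$ for a suitable $C$. For large $C_0$ it implies $\|s\|_\infty\le1/8$, and it bounds the last term of Eq. (24) by $Cn^2\alpha^4K$.

The first term of Eq. (24) equals $4\alpha^2\sum_{j=1}^K(n-j)\epsilon_j\epsilon'_j$. Without conditioning, its exponential has mean at most $\exp(8n^2\alpha^4K)$. Conditioning increases this mean by a factor of at most 4. Hence $\Lambda\le C(1+n^2\delta^4/K)$, and Eq. (23) gives the lower bound $c\min\{1,K/(n^2\delta^4)\}$.

The largest of the three lower bounds is at least $c\,\mathcal R(\delta)$. □

## 4. Algorithm extensions

*Unknown correlation horizon.* Consider one fixed model that satisfies (A1), (A2) and

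**(A3′)** $\sum_j|j||r_j|\le b$, and $\beta(\ell)\le b\ell^{-2}$ for all $\ell\ge1$.

With $K=M+\lceil\sqrt n\rceil$, condition (A3) holds, and so does the sample size condition for large $n$. This choice also handles models with zero margin.

Call a model *exceptional of order $d$* if its filter is a scaled pure delay, $W=w_me^{-im\omega}$, and $1/f$ is a trigonometric polynomial of degree $d\le\min(m,M-1-m)$. The input is then autoregressive of order $d$, or white if $d=0$.

**Theorem 4.** *Fix a model satisfying (A1), (A2) and (A3′), and use $K=M+\lceil\sqrt n\rceil$. The margin is zero if and only if the model is exceptional. The following hold, with constants that may depend on the model.*

*(i) If the model is not exceptional, then $E\|\hat{\mathbf w}-\mathbf w\|^2=O(1/n)$.*

*(ii) If it is exceptional of order $d\ge1$, then $E\|\hat{\mathbf w}-\mathbf w\|^2=O(n^{-1/2})$. Suppose also that it is Gaussian with $\lambda,\mu>0$. Then for large $n$ there is a second Gaussian model, with parameters within $O(n^{-1/4})$ and satisfying the assumptions with $2b$, such that every estimator has risk at least a positive constant times $n^{-1/2}$ at one of the two.*

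*(iii) If it is exceptional of order $0$ and Gaussian with $\lambda,\mu>0$, then the law of the data does not determine the filter.*

**Proof.** Suppose $\gamma(t)=0$. By Eqs. (4) and (5), $W_t$ is a trigonometric polynomial, and $W_tW^*=|W|^2f/(F-t)$ is a positive constant. Two Laurent polynomials with a nonzero constant product are monomials, so $W=w_me^{-im\omega}$. Then $f/(f+\lambda-t)$ is constant, and so either $f$ is constant or $t=\lambda$.

In the latter case $P^\perp(W/f)=0$. The coefficients of the even function $1/f$ then lie in $[-m,M-1-m]$. In both cases the model is exceptional. Conversely, every exceptional model has $\gamma(\lambda)=0$. Part (i) now follows from Theorem 2.

For the upper bound in (ii), take $t_0=\lambda$ in Eq. (16) and note that $\chi>0$. Equation (20) becomes
$$\chi^2\Delta^4\le C(Z_1^2+1/n+Z_2\Delta).$$
On $\mathcal E$, therefore, $\Delta^2$ is at most a constant times $Z_1+n^{-1/2}+Z_2^{2/3}$. By Eq. (19) this has mean $O(n^{-1/2}+(K/n^2)^{1/3})=O(n^{-1/2})$. Now apply Eq. (21) as before.

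For the lower bound, take a small $h>0$ and set
$$W'=W(1-h/f),\qquad f'=f+h,\qquad\lambda'=\lambda-h,\qquad\mu'=\mu+hw_m^2.$$
The filter $W'$ has $M$ taps. The new input is the old one plus independent white noise, so the assumptions hold with $2b$. By Eq. (3),
$$F'=F,\qquad G'=G-h^2W/f,\qquad H'=H-w_m^2(h^2/f-h^3/f^2).$$
The covariance matrices of the two records have eigenvalues at least $\min(\lambda,\mu)/2$, and their difference has squared Frobenius norm $O(nh^4)$. The Kullback–Leibler divergence is therefore $O(nh^4)$, while $\|W'-W\|\ge h|w_m|/b$. Apply the testing bound with $h$ a small multiple of $n^{-1/4}$.

Part (iii) is the classical ambiguity of static regression with errors in the variables. For constant $f$ and $t$ slightly below $\lambda$, the parameters $(W_t,F-t,t,R_t)$ form a model with the same spectra (3) as $(W,f,\lambda,\mu)$ and a different filter. □

*Unending records.* Run the algorithm on successive epochs of length $2^i$, and report the estimate from the last completed epoch. At time $n$ that epoch has length at least a constant times $n$, so the rates in (i) and (ii) are unchanged. The mean squared errors are summable over epochs. Hence the estimate also converges almost surely in both cases. The amortized cost is $O(\log n)$ operations per sample.

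## 5. System identification and delay estimation

*White input.* Here the lag matrix of EWC-LMS is zero. In contrast, Eq. (5) gives
$$\delta(\theta)=\frac f{f+\lambda}\,\big\|Q|W|^2\big\|.$$
The margin is the ripple of the power response, scaled by the signal share of the measured input power. It is positive whenever the filter has at least two nonzero taps.

*Filters with a stopband.* Suppose that $|W|^2\le\|W\|^2/(16b^4)$ on a fraction $\vartheta>0$ of the frequencies. Since $1/(2b^2)\le f/(F-t)\le4b^2$, the function $|W|^2f/(F-t)$ has mean at least $\|W\|^2/(2b^2)$ and is at most $\|W\|^2/(4b^2)$ on the stopband. Hence $\delta(\theta)\ge\sqrt\vartheta/(4b^4)$ for every admissible input and every $M$.

For fixed $\vartheta$, Theorem 2 then gives error $O(M/n)$, the usual order with a noise-free input. This covers admissible autoregressive inputs of order $d<M$. For those inputs the Yule–Walker equations limit the rank of the lag matrix to $d$ at every $L\ge M$.

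*The price of input noise.* Take $K=M$ and $\delta\le1/(70b^2)$. By Theorems 2 and 3, the order $M/n$ is attainable over the class exactly when $\delta^2\gtrsim\max(1/M,1/\sqrt n)$. Uniformly consistent estimation is possible exactly when $n\delta^2/\sqrt M\to\infty$. Both statements concern the range $n\ge C_0M\ln(2n)$.

*Delay estimation.* Let a Gaussian first-order autoregressive source reach two noisy sensors one sample apart. If three taps are fitted, the true filter is $(0,1,0)$, and the best root mean squared error in the sense of Theorem 4(ii) has order $n^{-1/4}$. If two taps are fitted, the true filter is $(0,1)$, and the error is $O(n^{-1/2})$. One spare tap changes the rate.

## 6. Conclusions

Whitening the compensated error at all lags leads to a one-pass algorithm for noisy FIR estimation that needs no rank condition on a lag matrix. Under (A1)–(A3) and $n\ge C_0K\ln(2n)$, its mean squared error is at most a constant times Eq. (1), and this order is minimax for margins up to $1/(70b^2)$. For fixed models under (A1), (A2) and (A3′), we also found all cases of zero margin and the best rate in those cases for noisy Gaussian data.

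The results concern orders of magnitude. The constants are not optimized, and the algorithm needs the bound $b$. Inputs with spectral nulls, colored noise and records shorter than $K\log n$ are not covered.
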